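\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Adiabatic Channel Model and Unbounded Information Capacity of the Fiber Optical Channel with a Smooth XPM Potential and an Unfiltered Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The high-power capacity of one channel of a wavelength-division multiplexed fiber is studied in the random-potential model of cross-phase modulation (XPM). The signal obeys a linear Schr\"odinger equation whose potential is independent of the signal, unknown at both ends, and proportional to the launch power $P$. We assume that the input is strictly bandlimited, the output is unfiltered, and the potential is smooth rather than delta correlated. Earlier estimates for the model, including an upper bound proposed by Kakavand, tend to zero as $P$ grows. We prove that the capacity tends to infinity for every smooth stationary Gaussian potential with decaying covariance. If the potential is also bandlimited, as it is for linearly propagating bandlimited interferers, the capacity per Nyquist sample lies between $(\frac1{28}-o(1))\log P$ and $(1+o(1))\log P$. For the Gaussian potential of trains of smooth time-limited pulses with a nondegenerate peak, moving at constant group velocities, it is $(1+o(1))\log P$, as on a linear fiber. The reason is that a strong potential traps part of the signal and guides it to the receiver.
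\end{abstract}

\section{Introduction}
In a Wavelength Division Multiplexed (WDM) fiber, the intensity in each channel changes the refractive index seen by the others. This effect, Cross Phase Modulation (XPM), grows with the launch power $P$. A basic question is whether it stops the capacity from growing with $P$.

Mitra and Stark~\cite{Mitra} modeled XPM as a Gaussian random potential with short-range correlations in a linear Schr\"odinger equation. Taking the potential to be delta correlated, they obtained a lower bound on capacity that has a peak and then falls to zero. Green et al.~\cite{Green} found a peak in an estimate for intensity detection as well. Kakavand~\cite{Kakavand} sought the corresponding converse. He gave the potential the first two moments of the XPM term, approximated its effect by a phase rotation at the end of the fiber, and applied a bound of Lapidoth~\cite{Lapidoth}. The resulting expression tends to zero as $P\to\infty$.

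It has since been stressed that a peak in a lower bound need not be a limit on capacity~\cite{Secondini}, and unbounded rates are known in other models. Ghozlan and Kramer~\cite{Ghozlan} reach the full pre-log when in-band dispersion is neglected and all users adopt specially designed constellations. In a memoryless four-wave mixing model with equal powers, Agrell and Karlsson~\cite{Agrell} find unbounded rates for discrete interferers and vanishing rates for Gaussian ones. Sefidgaran and Yousefi~\cite{Sefidgaran} achieve pre-log $1/2$ in a single-user model with a fixed number of time samples. To our knowledge, no unbounded lower bound was known for the dispersive channel with a Gaussian potential proportional to $P$.

In this paper we keep the correlations of the potential and make no approximation to the propagator. The input is bandlimited and the output is unfiltered, as in the input--output relations of~\cite{Mitra,Kakavand}. Let $\cC(P)$ be the capacity per Nyquist sample. For any fiber length, nonzero dispersion and finite number of channels, we shall prove the following.
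\begin{enumerate}
\item[(a)] For every smooth stationary Gaussian potential with decaying covariance, $\cC(P)\to\infty$.
\item[(b)] If this potential is bandlimited, then $\cC(P)$ is of order $\log P$, with pre-log at least $1/28$. The same holds for the actual, non-Gaussian, intensity of linearly propagating bandlimited Gaussian interferers.
\item[(c)] For the Gaussian potential of smooth time-limited pulses with a nondegenerate peak, moving at constant group velocities, the pre-log is exactly $1$.
\end{enumerate}
By (b), the bound of~\cite{Kakavand} fails for the channel from which it starts, when the moments are those of linearly propagating interferers. The interferers in (c) are of the kind used in~\cite{Mitra} to estimate the strength of the potential. Our results do not cover delta-correlated potentials or receivers of fixed bandwidth.

The proof combines two ideas. First, a local minimum of the potential that persists along the fiber guides the signal, much like the temporal waveguides of~\cite{Plansinis}. The signal oscillates in it about $\sqrt P$ times, so the classical action is an adiabatic invariant~\cite{Arnold}. The receiver can therefore read the input in a short time window, while knowing the potential in that window only. Second, a bandlimited signal can carry arbitrarily many degrees of freedom in a short window, at a cost in energy. This is the phenomenon of superoscillation~\cite{Kempf}. We shall put more information into each window than it takes to describe the potential there.

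Section~\ref{sec:prop} defines the channel. Section~\ref{sec:model} relates input and output in one window, and section~\ref{sec:simple} reduces this relation to a finite-dimensional model. The capacity bounds are proved in section~\ref{sec:cap}.

\section{Signal Propagation in the Fiber}\label{sec:prop}
When self-phase modulation and four-wave mixing are neglected, the field in the channel of interest obeys
\[
i\partial_zx=\tfrac{\beta_2}{2}\partial_t^2x+Vx,\qquad V=-g(z)\sum_{l=1}^N|x_l(z,t)|^2 .
\]
Here $x_l$ are the interfering fields, and the smooth positive function $g$ contains the nonlinear coefficient and the loss. The random-potential model treats $V$ as a given random field, independent of $x$, with statistics computed from linear propagation of the interferers~\cite{Mitra}. If every user has power $P$, the law of $V/P$ does not depend on $P$.

Assume $\beta_2\ne0$. We measure time in Nyquist intervals, rescale $z$, and conjugate the field if $\beta_2>0$. The channel becomes
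\begin{gather}
i\partial_zx=-\tfrac12\partial_t^2x+P\nu(z,t)\,x,\qquad 0\le z\le L,\label{eq:motion}\\
x(0,t)=\sum_{j=1}^ns_j\sinc(t-j),\qquad \sum_{j=1}^n|s_j|^2\le nP,\\
y(t)=x(L,t)+\zeta(t),\qquad t\in\mathbb R.
\end{gather}
Here $\sinc t=\sin(\pi t)/(\pi t)$, and $\zeta$ is circular white Gaussian noise of fixed spectral density $\sigma^2>0$. The message, $\nu$ and $\zeta$ are independent, and neither end knows the realization of $\nu$.

The capacity $\cC(P)$ is the supremum of the rates, in nats per sample, at which the average error probability can be made to vanish as $n\to\infty$. Propagation preserves the $L^2$ norm, so revealing $\nu$ to the receiver leaves an additive Gaussian channel. Hence
\begin{equation}\label{eq:upper}
\cC(P)\le\log(1+P/\sigma^2).
\end{equation}

\subsection{The Random Potential}
A \emph{valley} of a function $w(z,t)$ is a continuous curve $\tau:[0,L]\to\mathbb R$ such that $\partial_tw=0$ and $\partial_t^2w>0$ at every point $(z,\tau(z))$. We call the real field $\nu$ \emph{admissible} if:
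\begin{enumerate}
\item[(A1)] its paths are $C^\infty$, and $E\sup_{[0,L]\times[0,1]}(\nu^2+(\partial_t\nu)^2)<\infty$;
\item[(A2)] it is stationary and ergodic under $t\mapsto t+r$ for every integer $r\ge1$;
\item[(A3)] it has a valley with positive probability.
\end{enumerate}
For such a field, Equation~(\ref{eq:motion}) has a norm-preserving solution $x\in C([0,L];L^2)$; see the appendix.

We call $\nu$ \emph{bandlimited} if $\nu(0,\cdot)$ and $\nu(L,\cdot)$ almost surely extend to entire functions of exponential type. We call it \emph{locally finite dimensional} if, for each $\ell$, its restriction to $[0,L]\times[-\ell,\ell]$ lies in a fixed finite-dimensional space.

\begin{lemma}\label{lem:examples}
Let $g$ be smooth and positive. The following potentials are admissible.
\begin{enumerate}
\item[(E1)] $\nu=g(z)G(z,t)$, where $G$ is a stationary Gaussian field whose covariance is smooth, not identically zero, and tends to zero as $|t|\to\infty$ for each $z$. It is bandlimited if the spectrum of $G$ in $t$ has bounded support.
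\item[(E2)] $\nu=\pm g(z)\sum_{l=1}^N|x_l|^2$, where $x_l=\int e^{i(\omega t+\kappa_l(\omega)z)}dZ_l(\omega)$ are independent nonzero circular Gaussian fields with compactly supported spectral densities, and the $\kappa_l$ are real polynomials. It is bandlimited.
\item[(E3)] $\nu=g(z)\sum_{l=1}^N\sum_{j\in\mathbb Z}\xi_{lj}\,\phi_l(t-v_lz-j)$, where the real functions $\phi_l\in C_c^\infty$ have a nondegenerate maximum and the $\xi_{lj}$ are i.i.d.\ Gaussian with positive variance. It is locally finite dimensional.
\end{enumerate}
\end{lemma}

The proof is in the appendix. If $R_l$ is the covariance of $x_l$ in (E2), then $\sum|x_l|^2$ has covariance $\sum|R_l|^2$. The Gaussian potential with the moments of (E2) is therefore a bandlimited case of (E1). Matching moments gives (E3) when the interferers send i.i.d.\ symbols of nonconstant modulus on nonoverlapping pulses that move at constant group velocities.

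\section{Channel Model}\label{sec:model}
In this section we relate the input and the output in a time window that contains a valley. Throughout, $h=P^{-1/2}\le1$.

\subsection{Effects of a Valley}
Fix $\ell\ge3$, $0<c\le1$ and numbers $K_0,K_1,\dots$, and put $W=[-\ell,\ell]$. A \emph{class} is a set $\cV$ of smooth real functions $w$ on $[0,L]\times W$, each with a marked valley $\tau$, such that
\begin{equation}
\|w\|_{C^j}\le K_j\ \text{ for all }j,\qquad |\tau|\le\ell-3,\qquad \partial_t^2w\ge c\ \text{ for }|t-\tau(z)|\le c.
\end{equation}
Having a valley is a shift-invariant event, so by (A2) and (A3) it has probability one. Choosing $\ell$, then $c$, then the $K_j$, we obtain for each $\delta>0$ a class that contains the restriction of $\nu$ with probability at least $1-\delta$.

Constants $C$ may depend on $\cV$, $L$, $\sigma$ and $\delta$. They do not depend on $P$, on the member of $\cV$, or on the code parameters $k,r,M$ introduced later.

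Regard $H=p^2/2+w(z,t)$ as a Hamiltonian in $(t,p)$, with $z$ as a parameter. Let $S_z(E)$ be the area of $\{|t-\tau(z)|\le c,\ H\le E\}$. On the strip $|t-\tau(z)|\le c$ define the \emph{action}
\[
I_z(t,p)=S_z(H(z,t,p)).
\]
There is $I_+>0$, depending only on $c$ and $K_2$, such that $\{I_z\le4I_+\}$ lies in $|t-\tau(z)|\le c/4$, $|p|\le1$. This set consists of the equilibrium and closed orbits around it. Since $c\le\partial_t^2w\le K_2$, the periods $\Theta=S_z'(H)$ lie between $2\pi K_2^{-1/2}$ and $2\pi c^{-1/2}$.

Put $J(t)=I_0(t,0)$. Where $J\le4I_+$, the derivative $J'=\Theta\,\partial_tw$ is comparable to $t-\tau(0)$. So we can fix $\mu_0\in(0,\frac1{16}]$ and $I_->0$, uniformly in $\cV$, such that $I_-\le J\le I_+$ on
\[
\Sigma=[\tau(0)+\mu_0,\ \tau(0)+4\mu_0].
\]
Each $t\in\Sigma$ has a mirror point $\iota(t)<\tau(0)$ with the same value of $J$. The map $\iota$ is uniformly bi-Lipschitz.

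A \emph{weight} is a smooth real function $F$ supported in $[I_-,I_+]$. We write $\|F\|$ for its $C^{j_0}$ norm, where $j_0$ is a sufficiently large absolute constant, and we extend $F(I_z)$ by zero outside the strip. Any smooth real $f$ supported in $\Sigma$ determines a weight $F_f$ with $\|F_f\|\le C\|f\|_{C^{j_0}}$ and
\begin{equation}\label{eq:mirror}
F_f(J)=f\ \text{ on }\Sigma,\qquad F_f(J)=f\circ\iota^{-1}\ \text{ on }\iota\Sigma,\qquad F_f(J)=0\ \text{ elsewhere}.
\end{equation}

Let $\theta$ be an even smooth cutoff, equal to $1$ near $0$ and supported in $[-1,1]$. For a smooth real symbol $a(t,p)$ supported in $|t|\le\ell-2$, $|p|\le1$, let $\Op(a)$ be the self-adjoint operator with kernel
\[
K_a(t,t')=\frac{\theta(t-t')}{h}\,\check a\Big(\frac{t+t'}2,\frac{t-t'}h\Big),\qquad \check a(t,\xi)=\frac1{2\pi}\int a(t,p)e^{ip\xi}dp .
\]
This is a time--frequency filter in which $p$ stands for the angular frequency $p\sqrt P$. Its kernel is supported inside $W\times W$.

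Write $\|\cdot\|_W$ for the norm of $L^2(W)$, and define the local energy
\[
\cE=\|x(0)\|_{H^1(W)}^2+\|x(L)\|_W^2+\int_0^L\|x(z)\|_W^2\,dz .
\]
We say that $w,\tilde w\in\cV$ are \emph{$\epsilon$-close at the ends} if $|w-\tilde w|\le\epsilon$ and $|\tau-\tilde\tau|\le\epsilon$ at $z=0$ and at $z=L$. A tilde marks an object built from $\tilde w$.

\begin{theorem}\label{thm:model}
Suppose that the restriction $w$ of $\nu$ belongs to $\cV$. Let $\tilde w\in\cV$, and let $F$ be a weight.
\begin{enumerate}
\item[(i)] If $w$ and $\tilde w$ are $\epsilon$-close at the ends, with $\epsilon\le1/C$, then
\[
\Big|\big\langle x(L),\Op(F(\tilde I_L))x(L)\big\rangle-\int F(\tilde J)\,|x(0,t)|^2dt\Big|\le C\|F\|\big(\epsilon\|x(0)\|_W^2+h\cE\big).
\]
\item[(ii)] There is an operator $\cD:L^2(W)\to L^2(\mathbb R)$, depending only on $\tilde w$, $F$ and $h$, with $\|\cD\|\le C\|F\|$, such that if $|w-\tilde w|\le h^3$ on $[0,L]\times W$, then
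\[
\|\cD x(L)-F(\tilde J)\,x(0)\|\le C\|F\|\,h\sqrt{\cE}.
\]
\end{enumerate}
\end{theorem}

In part (i) the receiver needs the potential only at the two ends of the fiber, and only to the relative precision of the measurement. The proof takes up the remainder of this section.

\subsection{The Adiabatic Invariant}
Let $\|a\|$ be the sum of the suprema of the derivatives of $a$ up to a large absolute order. Then $|\check a|+|\partial_t\check a|\le C\|a\|(1+|\xi|)^{-5}$, and we have
\begin{gather}
\|\Op(a)\|\le C\|a\|,\qquad \|\Op(a)\|_{\rm HS}\le Ch^{-1/2}\|a\|,\label{eq:norm}\\
\|\Op(a)f-a(\cdot,0)f\|\le Ch\|a\|\,\|f\|_{H^1(W)},\label{eq:low}\\
a\ge0\ \Longrightarrow\ \langle f,\Op(a)f\rangle\ge-Ch\|a\|\,\|f\|_W^2.\label{eq:garding}
\end{gather}
Equation~(\ref{eq:norm}) follows from Schur's test and direct integration. For~(\ref{eq:low}), write
\[
\Op(a)f(t)=\int\theta(h\xi)\,\check a(t-h\xi/2,\xi)\,f(t-h\xi)\,d\xi
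\]
and compare with $a(t,0)f(t)=\int\check a(t,\xi)f(t)\,d\xi$. Equation~(\ref{eq:garding}) is the sharp G\aa rding inequality~\cite[Theorem 4.32]{Zworski}. It applies because $\Op(a)$ differs from the Weyl quantization of $a$ by at most $Ch\|a\|$ in norm.

The next lemma is the classical averaging argument~\cite[\S52]{Arnold}, carried over to operators.

\begin{lemma}\label{lem:adiabatic}
Let $w\in\cV$ and $\hat H=-\frac12\partial_t^2+h^{-2}w$. Let $F$ be smooth, real and supported in $[I_-/4,3I_+]$. There are operators $\cA(z)$, with kernels smooth in $(z,t,t')$ and supported inside $W\times W$, such that
\[
\|\cA(z)-\Op(F(I_z))\|\le Ch\|F\|,\qquad \|\cR(z)\|\le Ch\|F\|,
\]
where $\cR=\partial_z\cA+i[\hat H,\cA]$.
\end{lemma}

\begin{proof}
Put $\bar t=(t+t')/2$ and $d=t-t'$. The kernel of $i[\hat H,\Op(a)]$ is
\[
-i\,\partial_{\bar t}\partial_dK_a+ih^{-2}\big(w(z,t)-w(z,t')\big)K_a .
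\]
The first term is $h^{-1}K_{p\partial_ta}$ plus a term containing $\theta'$. The latter is supported away from $d=0$ and has norm at most $Ch\|a\|$.

In the second term use
\[
w(z,t)-w(z,t')=d\,\partial_tw(z,\bar t)+O(|d|^3),\qquad d\,K_a=ihK_{\partial_pa}.
\]
The linear part gives $-h^{-1}K_{\partial_tw\,\partial_pa}$. The remainder is bounded by $C\|a\|(1+|d/h|)^{-2}$, so its norm is at most $Ch\|a\|$ by Schur's test. Thus
\begin{equation}\label{eq:comm}
i[\hat H,\Op(a)]=h^{-1}\Op(\{H,a\})+O(h\|a\|),
\end{equation}
where $\{H,a\}=p\,\partial_ta-\partial_tw\,\partial_pa$ is the derivative of $a$ along the Hamiltonian flow $\Phi_s$ at fixed $z$.

Differentiating $S_z(E)=2\int\sqrt{2(E-w)_+}\,dt$ gives $\partial_zS_z=-\int_0^\Theta(\partial_zw)\circ\Phi_s\,ds$. Hence $\partial_zI_z=\partial_zS_z+\Theta\,\partial_zw$ has mean zero on every closed orbit. Define
\[
\eta=-\frac1\Theta\int_0^\Theta s\,(\partial_zI_z)\circ\Phi_s\,ds .
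\]
Integration by parts gives $\{H,\eta\}=-\partial_zI_z$. Where $I_-/4\le I_z\le3I_+$, the gradient of $H$ is bounded below and the periods are bounded. So every derivative of $I_z$ and $\eta$ in $(z,t,p)$ is bounded there, uniformly in $\cV$.

Take $a=F(I_z)+hF'(I_z)\eta$ and $\cA=\Op(a)$. Since $\{H,I_z\}=0$,
\[
\partial_za+h^{-1}\{H,a\}=h\,\partial_z\big(F'(I_z)\eta\big).
\]
Equations~(\ref{eq:norm}) and~(\ref{eq:comm}) now give both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:model}}
(i) The kernel of $\cA$ is smooth and supported inside $W\times W$, so $\frac d{dz}\langle x,\cA x\rangle=\langle x,\cR x\rangle$. We integrate in $z$ and use Lemma~\ref{lem:adiabatic} and~(\ref{eq:low}) to obtain
\begin{equation}\label{eq:true}
\Big|\big\langle x(L),\Op(F(I_L))x(L)\big\rangle-\int F(J)|x(0,t)|^2dt\Big|\le Ch\|F\|\cE .
\end{equation}

It remains to replace $w$ by $\tilde w$. Let $z\in\{0,L\}$, and take a point with $I_z\le2I_+$ and energy $H=E$. We have $|H-\tilde H|\le\epsilon$, and the sublevel sets in the two strips are convex. Comparing these sets gives
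\[
S_z(E-2\epsilon)\le\tilde I_z\le S_z(E+2\epsilon).
\]
Thus $|I_z-\tilde I_z|\le C\epsilon$, and by symmetry the same holds where $\tilde I_z\le2I_+$.

Fix a smooth $F_0$ with $0\le F_0\le1$, supported in $[I_-/4,3I_+]$ and equal to $1$ on $[I_-/2,2I_+]$. Then
\begin{equation}\label{eq:sandwich}
|F(I_z)-F(\tilde I_z)|\le C\epsilon\|F\|\,F_0(I_z),\qquad z\in\{0,L\}.
\end{equation}
So replacing $J$ by $\tilde J$ changes the integral in~(\ref{eq:true}) by at most $C\epsilon\|F\|\,\|x(0)\|_W^2$. By~(\ref{eq:sandwich}) and~(\ref{eq:garding}), replacing $I_L$ by $\tilde I_L$ changes the quadratic form by at most
\[
C\epsilon\|F\|\,\big\langle x(L),\Op(F_0(I_L))x(L)\big\rangle+Ch\|F\|\cE .
\]
By~(\ref{eq:true}) applied to $F_0$, this inner product is at most $\|x(0)\|_W^2+Ch\cE$. This proves (i).

(ii) Let $\tilde U$ be the unitary propagator from $0$ to $L$ for the bounded potential $h^{-2}\tilde w1_W$. The function $f(z)=\tilde\cA(z)x(z)$ is smooth in $t$, is supported in $W$, and satisfies
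\[
\partial_zf+i\big(-\tfrac12\partial_t^2+h^{-2}\tilde w\big)f=\tilde\cR x+ih^{-2}\tilde\cA\,(\tilde w-w)x .
\]
The right side has norm at most $Ch\|F\|\,\|x(z)\|_W$. Duhamel's formula gives
\[
\|\tilde U^{-1}f(L)-f(0)\|\le Ch\|F\|\sqrt\cE .
\]
Put $\cD=\tilde U^{-1}\tilde\cA(L)$, and apply Lemma~\ref{lem:adiabatic} and~(\ref{eq:low}) to $f(0)$. \qed

\section{Simplified Channel Model}\label{sec:simple}
In this section we choose inputs for which each window carries one polynomial, and we apply Theorem~\ref{thm:model} to them.

\subsection{Input Signals}
Let $k\ge1$ and $r\ge k+2$ be integers, and put $\psi(t)=\sinc^r(t/r)$. We take $r$ so large that $r>2\ell$ and $\frac12\le\psi\le1$ on $W$. Let $Q\ge1$, and let $q_1,\dots,q_M$ be complex polynomials of degree at most $k$ with
\begin{equation}\label{eq:Q}
|q_m(t)|\le Q\max(1,|t|)^k,\qquad t\in\mathbb R.
\end{equation}
Define
\begin{equation}
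X(t)=A\sum_{m=1}^Mq_m(t-mr)\,\psi(t-mr),\qquad A=\frac{\sqrt P}{6Qr^k}.
\end{equation}
Each $q_m\psi$ has exponential type at most $\pi$, and $|q_m\psi|\le Qr^k\min(1,r^2/t^2)$. Hence $X$ is a square-integrable bandlimited function and $|X|\le\sqrt P$.

The codeword is $s_j=X(j)$ for $1\le j\le n=(M+1)r$. It meets the power constraint. An omitted sample at distance $j$ from the block has modulus at most $C\sqrt P\,r/(r+j)$. Therefore
\begin{equation}\label{eq:trunc}
\|x(0)-X\|^2\le CrP,\quad\text{independently of }M.
\end{equation}

Frame $m$ has the window $W+mr$. These windows are disjoint, and we shift each to $W$ when we discuss it. For $t\in W+jr$ with $j\ne0$, we have $|\psi(t)|\le(\ell/|t|)^r$ and $|t|\ge|j|r/2$. The crosstalk between frames therefore satisfies
\begin{equation}\label{eq:cross}
|q_m(t)\psi(t)|\le Q\gamma j^{-2}\quad\text{on }W+jr,\qquad \gamma=(2\ell)^r\,r^{k-r}.
\end{equation}

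Call a frame \emph{regular} if $\|x(0)-X\|_W\le1$ and $\cE\le C_1rP$ in its window. The local energies of all the frames sum to at most $(2+\pi^2+L)nP$. We combine this with~(\ref{eq:trunc}) and choose $C_1$ in terms of $\delta$ and $L$. Then for large $M$ all but $\delta M$ frames are regular, whatever the codeword and the potential.

\subsection{Intensity Measurements}
Let $\tilde w\in\cV$ and let $F$ be a weight. If $(b_i,e_i)$ are the eigenpairs of $\Op(F(\tilde I_L))$ on $L^2(W)$, the receiver can form
\[
Z(F)=A^{-2}\sum_ib_i\big(|\langle e_i,y\rangle|^2-\sigma^2\big).
\]
The series converges almost surely and in mean square, since $\sum b_i^2<\infty$. For weights $F_1,\dots,F_{k'}$ with $k'\le k$, let $Z$ be the vector with entries $Z(F_i)$. Define a linear map on real polynomials by
\[
(\cM\rho)_i=\int F_i(\tilde J(t))\,\rho(t)\,\psi(t)^2dt .
\]

\begin{lemma}\label{lem:measure}
Consider a regular frame that carries the polynomial $q$, where $\|q\|_W\le Q'$ and $Q'\ge1$. Suppose that its potential is in $\cV$ and is $\epsilon$-close at the ends to $\tilde w$. Put
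\[
\Delta=Q'^2(\epsilon+Q\gamma)+Q^2r^{2k+1}P^{-1/2}.
\]
If $\Delta\le1/C$, then with probability at least $1-\delta$ over the noise,
\begin{equation}\label{eq:test}
\big|Z-\cM(|q|^2)\big|\le C\sqrt k\,\Delta\max_i\|F_i\|.
\end{equation}
\end{lemma}

\begin{proof}
Put $B=\Op(F(\tilde I_L))$. The variable $A^2Z(F)$ has mean $\langle x(L),Bx(L)\rangle$. By~(\ref{eq:norm}), its variance is
\[
2\sigma^2\|Bx(L)\|^2+\sigma^4\|B\|_{\rm HS}^2\le C\|F\|^2rP .
\]
By~(\ref{eq:cross}) and regularity, $x(0)=A(q\psi+e)$ on $W$, with $\|e\|_W\le CQ\gamma+1/A\le C$. Theorem~\ref{thm:model}(i) shows that $Z(F)-\int F(\tilde J)|q|^2\psi^2dt$ has root mean square at most
\[
C\|F\|\big(\epsilon Q'^2+Q'(Q\gamma+1/A)+r\sqrt P/A^2\big).
\]
In the term $Q'/A$ we may replace $Q'$ by $1+\|q\|_W\le CQ\ell^k\le C\sqrt P/A$. The bound is then at most $C\|F\|\Delta$. Sum the squares over $i$ and apply Markov's inequality.
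\end{proof}

\section{Channel Capacity}\label{sec:cap}
We can now state the main result. With Lemma~\ref{lem:examples} it gives the three claims of the introduction.

\begin{theorem}\label{thm:main}
Consider the channel of section~\ref{sec:prop}, with bandlimited input, unfiltered output and an admissible potential $\nu$.
\begin{enumerate}
\item[(a)] The capacity tends to infinity, and $\displaystyle\liminf_{P\to\infty}\frac{\cC(P)}{\log\log P}>0$.
\item[(b)] If $\nu$ is bandlimited, then
\[
\frac1{28}\le\liminf_{P\to\infty}\frac{\cC(P)}{\log P}\le\limsup_{P\to\infty}\frac{\cC(P)}{\log P}\le1 .
\]
\item[(c)] If $\nu$ is locally finite dimensional, then $\displaystyle\lim_{P\to\infty}\frac{\cC(P)}{\log P}=1$.
\end{enumerate}
\end{theorem}

The upper bounds follow from~(\ref{eq:upper}). For the lower bounds we write $\Lambda=\log P$ and $\lambda=\log\log P$.

\subsection{Decoding without Knowledge of the Potential}
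We draw all the polynomials $q_m$ of all the codewords independently from one law. Let $\cV$ be a class that contains the restriction of $\nu$ with probability at least $p_0$. Let $\cN\subset\cV$ be a finite list. With each $\tilde w\in\cN$ we associate a test, which compares a candidate codeword with the output in one window.

\begin{lemma}\label{lem:code}
Suppose that the tests have the following properties.
\begin{enumerate}
\item[(T1)] In each regular frame with potential in $\cV$, there is $\tilde w\in\cN$, determined by that potential, whose test the transmitted codeword passes with probability at least $1-\delta$ over the noise.
\item[(T2)] For any fixed output, any set $\cG$ of frames and any choice of $\tilde w_m\in\cN$ for $m\in\cG$, a random codeword passes all these tests with probability at most $\pi_0^{|\cG|}$.
\end{enumerate}
If $\alpha=p_0-3\delta>0$, then
\[
\cC(P)\ge\frac1r\Big(\alpha\log\frac1{|\cN|\pi_0}-\log2\Big).
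\]
\end{lemma}

\begin{proof}
We may assume $|\cN|\pi_0<1$. The decoder accepts a codeword if it passes some test in at least $\alpha M$ frames. We let $M\to\infty$ with everything else fixed.

By (A2) and the ergodic theorem, the fraction of frames with potential in $\cV$ converges to a number at least $p_0$. At most $\delta M$ frames are irregular, and the noise is independent in different windows. So by (T1) the transmitted codeword is accepted with probability tending to one.

Any other codeword is independent of the output. By (T2) and a union bound over $\cG$ and the $\tilde w_m$, it is accepted with probability at most $2^M(|\cN|\pi_0)^{\alpha M}$. A union bound over codewords gives the rate.
\end{proof}

In parts (a) and (b) the test is~(\ref{eq:test}). The list $\cN$ is chosen so that every member of $\cV$ is $\epsilon$-close at the ends to a member of $\cN$. Then (T1) is Lemma~\ref{lem:measure}. A polynomial $\rho\ge0$ on $\mathbb R$ of degree at most $2k$ equals $|q|^2$ for some $q$ of degree at most $k$. It is therefore enough to specify the law of $\rho$.

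\subsection{Smooth Potentials: Proof of (a)}
Take a class of positive probability. For a suitable $t_0$, its members with $\tau(0)\in[t_0-\mu_0,t_0]$ form a class $\cV$ of probability $p_0>0$. Put $\delta=p_0/6$. The interval $T=[t_0+\mu_0,t_0+3\mu_0]$ lies in $\tilde\Sigma$ for every $\tilde w\in\cV$.

Let $k$ be the largest odd integer below $\Lambda/(10\lambda)$, and put $r=2k$ and $\epsilon=k^{-j_0-3}$. With $T_k$ the Chebyshev polynomial, let
\[
\varphi(t)=\Big(\frac{T_k(t/2\ell)}{kt/2\ell}\Big)^2 .
\]
This is a nonnegative polynomial. Since $T_k(\sin s)=\pm\sin ks$, we have
\[
\varphi(t)\le\min\big(1,(2\ell/kt)^2\big)\ \text{ for }|t|\le2\ell,\qquad \varphi(t)\ge\tfrac12\ \text{ for }|t|\le1/k .
\]
For a constant $D\ge2$, take $k'=\lceil\mu_0k/D\rceil$ points $t_1,\dots,t_{k'}$ in the middle half of $T$, spaced $D/k$ apart. Send
\[
\rho(t)=\sum_iu_i\,\varphi(t-t_i),\qquad u_i\ \text{ i.i.d.\ uniform on }[0,1].
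\]
We may take $Q=e^{Ck}$ and $Q'=C$. Then $Q\gamma\le e^{Ck}k^{-k}$ and $Q^2r^{2k+1}=P^{1/5+o(1)}$, so $\Delta\le C\epsilon$ for large $P$.

Let $\chi\ge0$ be smooth, supported in $[-1,1]$, with integral $1$. Let $F_i$ be the weight~(\ref{eq:mirror}) of $k\chi(k(t-t_i))$, so that $\|F_i\|\le Ck^{j_0+1}$. Consider the matrix of the map $u\mapsto\cM\rho$.
\begin{itemize}
\item The integral over $\tilde\Sigma$ contributes at least $1/8$ to each diagonal entry, and at most $CD^{-2}|i-j|^{-2}$ to the entry $(i,j)$ for $i\ne j$.
\item The mirror interval is at distance at least $\mu_0$ from every $t_j$. It contributes at most $Ck^{-2}$ to each entry.
\end{itemize}
Fix $D$ large. By Schur's test, the least singular value is at least $1/16$ for large $k$.

The vectors $u$ that pass~(\ref{eq:test}) thus form a set of diameter at most $Ck^{-3/2}\le1/k$. So (T2) holds with $\pi_0=k^{-k'}$. A bounded subset of $C^j(W)$ can be covered by $\exp(O(\epsilon^{-1/j}))$ sets of diameter $\epsilon$ in the supremum norm~\cite{KT}. Taking $j=2j_0+6$, and quantizing $\tau(0)$ and $\tau(L)$, we get $\log|\cN|\le C\sqrt k$. Lemma~\ref{lem:code} gives
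\[
\cC(P)\ge\frac{p_0\mu_0}{4D}\log k-o(1),
\]
and $\log k=(1+o(1))\lambda$. \qed

\subsection{Bandlimited Potentials: Proof of (b)}
Fix a small $\delta>0$. Choose a class of probability at least $1-\delta$ in which, for some constant $K$,
\[
w(z,t)=\sum_{j\ge0}c_j(z)\,(t/\ell)^j,\qquad |c_j(z)|\le K^{j+1}/j!,\qquad z\in\{0,L\}.
\]
Put
\[
k=\Big\lfloor\frac{5\Lambda}{24\lambda}\Big\rfloor,\qquad r=\Big\lfloor\frac{7\Lambda}{24\lambda}\Big\rfloor,\qquad \epsilon=P^{-1/12},\qquad k'=\lfloor(1-\delta)k\rfloor .
\]
Send
\[
\rho(t)=1+t^{2k}+\sum_{j=0}^{2k-1}u_jt^j,\qquad u_j\ \text{ i.i.d.\ uniform on }[-\tfrac1{2k},\tfrac1{2k}].
\]
Then $0\le\rho\le2(1+t^{2k})$, so we may take $Q=2$ and $Q'=e^{Ck}$. We have
\[
e^{Cr}=P^{o(1)},\qquad r^k=P^{5/24+o(1)},\qquad \gamma=P^{-1/12+o(1)}.
\]
Hence $\Delta=P^{-1/12+o(1)}$.

\emph{Size of the list.} Uniformly for $j=O(\Lambda/\lambda)$ we have $\log(K^{j+1}/j!)=-j\lambda+o(\Lambda)$. So the terms of the series beyond an index $j_1=(\frac1{12}+o(1))\Lambda/\lambda$ sum to at most $\epsilon/4$ on $W$. Quantize the remaining coefficients with step $\epsilon/(2j_1+2)$, and quantize $\tau(0)$ and $\tau(L)$ with step $\epsilon$. Put one member of each nonempty cell in $\cN$. Counting both ends of the fiber,
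\begin{equation}\label{eq:list}
\log|\cN|\le2\sum_{j\le j_1}\Big[\Big(\frac\Lambda{12}-j\lambda\Big)_++o(\Lambda)\Big]+O(\Lambda)=\Big(\frac2{288}+o(1)\Big)\frac{\Lambda^2}\lambda .
\end{equation}

\emph{Number of observed dimensions.} A weight cannot distinguish $t$ from its mirror point. The next lemma shows that nearly half of the $2k$ coefficients are observed in spite of this. We write $|\rho|$ for the Euclidean norm of the coefficients of $\rho$.

\begin{lemma}\label{lem:rank}
For each $\tilde w\in\cV$ there are $k'$ weights with $\|F_i\|\le e^{Ck}$, and a $k'$-dimensional space $Y$ of real polynomials of degree less than $2k$, such that $|\cM\rho|\ge e^{-Ck}|\rho|$ for all $\rho\in Y$.
\end{lemma}

\begin{proof}
Let $t_+=\tilde\tau(0)+2\mu_0$, let $t_-$ be its mirror point, and let $0<\mu\le\mu_0/2$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a real polynomial $b$ of degree less than $k'$, put
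\[
f_b(t)=(\chi b)\Big(\frac{t-t_+}\mu\Big),\qquad \rho_b(t)=\Big(\frac{t-t_-}{t_+-t_-}\Big)^k\,b\Big(\frac{t-t_+}\mu\Big).
\]
Let $Y$ consist of the $\rho_b$. Let $F_i$ be the weight of $f_b$ for the monomial $b(v)=v^{i-1}$.

Normalize $\|b\|_{L^2[-1,1]}=1$. Expansion in Legendre polynomials gives $|b|\le C^k$ and $|b(v)|\le C^k\max(1,|v|)^{k'}$. Consider
\begin{equation}\label{eq:pair}
\int F_{f_b}(\tilde J)\,\rho_b\,\psi^2dt .
\end{equation}
On $\tilde\Sigma$ the integrand is nonnegative, and its integral is at least $\mu2^{-k}/4$. On the mirror interval it is supported in $|t-t_-|\le C\mu$. The modulus of that part is therefore at most
\[
\mu\,C^k(C\mu)^k(C/\mu)^{k'}\le\mu\,(C\mu^\delta)^k,
\]
with $C$ independent of $\mu$. Fix $\mu$ so that $C\mu^\delta\le1/16$. Then~(\ref{eq:pair}) is at least $\mu2^{-k}/8$.

The integral~(\ref{eq:pair}) is the inner product of $\cM\rho_b$ with the coefficient vector of $b$. Hence $|\cM\rho_b|\ge e^{-Ck}$. Since $\mu$ is now fixed, we also have $|\rho_b|\le e^{Ck}$ and $\|F_i\|\le e^{Ck}$.
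\end{proof}

Use these weights in~(\ref{eq:test}). The vectors $u$ that pass the test meet each translate of $Y$ in a set of diameter at most $P^{-1/12+o(1)}$. The cube on which $u$ is uniform has volume $k^{-2k}$. It lies in the unit ball, so its projection on $Y^\perp$ has volume at most $2^{2k}$. Thus (T2) holds with
\begin{equation}\label{eq:pi}
\log\frac1{\pi_0}=\Big(\frac1{12}-o(1)\Big)k'\Lambda-2k\log(2k)=\Big(\frac{5(1-\delta)}{288}-o(1)\Big)\frac{\Lambda^2}\lambda .
\end{equation}
Lemma~\ref{lem:code}, with~(\ref{eq:list}) and~(\ref{eq:pi}), gives
\[
\liminf_{P\to\infty}\frac{\cC(P)}{\log P}\ge(1-4\delta)\cdot\frac{3-5\delta}{288}\cdot\frac{24}7 .
\]
The right side tends to $1/28$ as $\delta\to0$. \qed

\subsection{Pulse Trains: Proof of (c)}
Fix a small $\delta>0$. Choose a class of probability at least $1-\delta$ that lies in a space of finite dimension $d_0$. The class is bounded, so it has an $h^3$-net $\cN\subset\cV$ in the supremum norm with
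\[
|\cN|\le(CP^{3/2})^{d_0}.
\]
Let $k$ be a large constant and put $r=\lceil(1+\delta)k\rceil$. Draw the $k+1$ coefficients of each $q_m$ independently and uniformly from the complex disc of radius $1/(k+1)$. Then $Q=1$, and $A$ is a constant multiple of $\sqrt P$.

For $\tilde w\in\cN$ put $T=[\tilde\tau(0)+2\mu_0,\tilde\tau(0)+3\mu_0]$. Take a weight $F$ with $\|F\|\le C$ and $F(\tilde J)=1$ on $T$, and let $\cD$ be the operator of Theorem~\ref{thm:model}(ii). Let $\Pi$ be the orthogonal projection on $\{q\psi1_T:\deg q\le k\}$. A candidate waveform $X$ passes the test in frame $m$ if
\[
\big\|\Pi\cD\,y(\cdot+mr)-\Pi X(\cdot+mr)\big\|\le C\sqrt r .
\]
We have $\Pi F(\tilde J)=\Pi$, and $h\sqrt\cE\le C\sqrt r$ in a regular frame. Also $E\|\Pi\cD\zeta\|^2\le C(k+1)$. So (T1) follows from Theorem~\ref{thm:model}(ii) and Markov's inequality.

For (T2), condition on the $q_m$ with $m\notin\cG$, and consider the affine map
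\[
(q_m)_{m\in\cG}\longmapsto\big(\Pi_mX(\cdot+mr)\big)_{m\in\cG}.
\]
Its diagonal blocks have least singular value at least $Ae^{-Ck}$, because $\|q\psi\|_{L^2(T)}\ge e^{-Ck}|q|$. By~(\ref{eq:cross}), the block $(m,m')$ with $m\ne m'$ has norm at most $A\sqrt{k+1}\,\gamma|m-m'|^{-2}$. Here $\gamma\le e^{Ck}k^{-\delta k}$. For large $k$, Schur's test shows that the whole linear part has least singular value at least $\frac12Ae^{-Ck}$.

The coefficient vectors that pass all the tests therefore lie in a ball of radius $C_k\sqrt{|\cG|/P}$ in $\mathbb C^{(k+1)|\cG|}$. Here $C_k$ does not depend on $P$ or $\cG$. A ball of radius $R$ in $\mathbb C^j$ has volume at most $(\pi eR^2/j)^j$. So, after enlarging $C_k$, (T2) holds with $\pi_0=(C_k/P)^{k+1}$. Lemma~\ref{lem:code} gives
\[
\liminf_{P\to\infty}\frac{\cC(P)}{\log P}\ge(1-4\delta)\,\frac{k+1-\frac32d_0}{\lceil(1+\delta)k\rceil}.
\]
The dimension $d_0$ depends on the window but not on $k$. Let $k\to\infty$ and then $\delta\to0$. This completes the proof of Theorem~\ref{thm:main}. \qed

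\section{Conclusion}
In the random-potential model with an admissible smooth potential and an unfiltered receiver, XPM places no ceiling on the capacity. For bandlimited potentials the pre-log is at least an absolute constant. For the pulse trains (E3) it equals that of the linear fiber.

Physically, a delta-correlated potential is a good approximation only while the correlation length is the shortest length in the problem. A trapped signal oscillates over a length of order $P^{-1/2}$, which eventually falls below any fixed correlation length.

The results are asymptotic. The power at which they take effect depends on the fiber, and we make no claim about practical launch powers. The model also neglects the nonlinear distortion of the interferers, and our decoders use frequencies of order $\sqrt P$. We have not determined the capacity with a receiver of fixed bandwidth, or the exact pre-log in Theorem~\ref{thm:main}(b).

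\section{Appendix}
\textbf{Existence of the propagator.} By (A1), stationarity and the Borel--Cantelli lemma, almost surely $|\nu|+|\partial_t\nu|=O((1+|t|)^{1/2})$, uniformly in $z$. Let $x_R$ solve~(\ref{eq:motion}) with $\nu$ replaced by $\theta(t/R)\nu$, starting from a Schwartz function. Then
\[
\frac d{dz}\|tx_R\|\le\|\partial_tx_R\|,\qquad \frac d{dz}\|\partial_tx_R\|\le C_{\nu,P}\big(\|x_R\|+\|tx_R\|\big).
\]
So $\|tx_R\|$ is bounded uniformly in $R$ and $z$. Duhamel's formula gives $\|x_R-x_{R'}\|=O(R^{-1/2})$ for $R'>R$. The limit is a distributional solution in $C([0,L];L^2)$. It depends linearly and isometrically on the input, and so extends to all inputs in $L^2$.

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:examples}.} A Gaussian field with smooth covariance has a smooth version, and the suprema of its derivatives on compact sets have all moments. In (E3) only finitely many terms are nonzero on a compact set. This gives (A1) in all three cases, and local finite dimensionality in (E3).

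A stationary Gaussian field whose covariance tends to zero in $t$ is mixing under shifts in $t$. This applies to $G$, and to $(x_1,\dots,x_N)$ by the Riemann--Lebesgue lemma. The field (E3) is a shift-equivariant function of an i.i.d.\ sequence. This gives (A2).

If the spectrum of $G$ lies in $|\omega|\le\Omega$, then $E|\partial_t^jG|^2=O(\Omega^{2j})$. For fixed $z$ and every $\ell$, the sum $\sum_j(2\Omega)^{-2j}\|\partial_t^jG(z,\cdot)\|_W^2$ is then almost surely finite. By Sobolev's inequality, $\sup_W|\partial_t^jG(z,\cdot)|=O((2\Omega)^j)$. So $G(z,\cdot)$ is entire of exponential type. The same argument applies to $x_l$ and $\bar x_l$, and hence to $|x_l|^2$.

It remains to prove (A3). Around a valley there is a tube in which $\partial_t^2w>0$, with $\partial_tw$ of opposite signs on its two sides. These inequalities persist under $C^2$-small perturbations, and they force a valley. It is therefore enough to find one function with a valley in the support of the law of $\nu$, in the topology of $C^2$ convergence on compact sets. We use the fact that the support of a centered Gaussian measure is the closure of its Cameron--Martin space~\cite[Theorem 3.6.1]{Bogachev}.

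In (E1) the covariance is nonzero and decays in $t$. So the support of the spectral measure $m$ contains a point $(\kappa_0,\omega_0)$ with $\omega_0\ne0$. For each small disc $O$ about this point, the Cameron--Martin space contains
\[
\frac1{m(O)}\int_O\cos(\kappa z+\omega t)\,dm(\kappa,\omega).
\]
Shrinking $O$, we see that the support of $\nu$ contains $g(z)(EG+\cos(\kappa_0z+\omega_0t))$, which has a valley.

In (E2) the same argument lets us take $x_1$ to be a sum of two unit plane waves of different frequencies, and the other $x_l$ to be zero. The intensity is then $2+2\cos(\kappa_0z+\omega_0t)$ with $\omega_0\ne0$. This gives a valley for either sign.

In (E3) the support contains $-g(z)\phi_1(t-v_1z)$, which has a valley along the peak of the pulse. \qed

\end{document}
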